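# THE RECOURSE FUNCTIONS OF POWER GRIDS WITH ZERO DUALITY GAP

Claude

*Autonomous unpublished manuscript*

### ABSTRACT

In two-stage economic dispatch with AC power flow, a zero duality gap in the second stage makes the recourse function convex. We ask which convex functions arise in this way. Under complete recourse and bounded subgradients, and with zero gap meaning equality of optimal values, they are exactly the Lipschitz functions that have a semidefinite representation. Every such function of active and reactive dispatch is realized exactly by a grid with one prescribed ratio of resistance to reactance, one spot tariff, and optimal voltages as close to flat as desired. The construction uses buses with prescribed voltage magnitude and fixed injections of either sign. For functions of active dispatch alone, a second construction also makes the dual optimum attained. It realizes the function up to an affine term, and uses capacitive lines and a zero selling price. As consequences, some recourse functions with zero gap have no second-order cone model, and some grids have a convex recourse function with no semidefinite model.

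### 1 INTRODUCTION

A grid operator commits its slow generators before the wind is known and settles the imbalance afterwards on a spot market. The least cost of this settlement, as a function of the committed dispatch, is the *recourse function*. With the AC power flow equations, each of its values is the optimum of a nonconvex problem.

Phan and Ghosh (2011, 2014) identified a setting in which decomposition still finds a global optimum. They assume that the second stage is feasible and has zero duality gap for every dispatch within the generator limits. They show that the recourse function is then convex, and that outer approximation converges if its subgradients are bounded. The same convexity underlies later work on multistage dispatch (Kiszka and Wozabal 2025) and on nodal pricing (Ndrio, Winnicki, and Bose 2019).

One might expect these functions to be much more special than convexity suggests. They come from a passive network, only a few quantities are constrained at each bus, and zero gap forces a semidefinite program to have a rank-one solution for a whole box of right-hand sides. Any further structure could be used in designing cuts or smaller models. We therefore ask the inverse question: *which functions are recourse functions of a grid with zero duality gap?*

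Earlier work addresses whether the gap vanishes. Lavaei and Low (2012) identify the dual as a semidefinite program and give conditions for zero gap. Low (2014) surveys such conditions, and Kocuk, Dey, and Sun (2016) show how exactness fails on small networks. Lehmann, Grastien, and Van Hentenryck (2016) and Bienstock and Verma (2019) encode NP-hard problems in grids, also using prescribed voltage magnitudes. Those reductions exploit nonconvexity, whereas we need the AC problem and its relaxation to agree at every dispatch. The closest results in spirit are the universality theorems for planar linkages (Kapovich and Millson 2002) and for the local marginal polytope (Průša and Werner 2015). We know of no earlier converse to the convexity theorem for power flow.

Our contributions are the following.

- Under complete recourse and bounded subgradients, the recourse functions with zero duality gap are exactly the Lipschitz semidefinite representable functions (Theorem 1). The class does not shrink if all lines must have the same impedance angle, all spot buses the same positive prices, and optimal voltages must be nearly flat. Prescribed voltage magnitudes are allowed throughout.
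- Theorem 1 reads zero gap as equality of values. For functions of active dispatch, and up to an affine term, we also obtain an optimal dual solution at every dispatch (Theorem 2). These grids have capacitive lines, a zero selling price and voltages far from flat.
- Zero gap puts no bound on the size of the matrix inequalities needed to model the recourse function. With three generators, second-order cones can already be insufficient (Corollary 1).
- Convexity of the recourse function does not imply zero gap, or even the existence of a semidefinite model (Corollary 2).

Section 2 sets out the model. Section 3 gives the constructions and proves the two theorems. Section 4 derives the corollaries, and Section 5 concludes.

### 2 MODEL DESCRIPTION

We use the second stage of Phan and Ghosh (2011). The buses are partitioned into generator buses $\mathcal G$, wind buses $\mathcal W$, load buses $\mathcal D$ and spot buses $\mathcal S$. There are $m$ generators. The first stage fixes their complex outputs $x=P+\mathrm iQ$ in a compact box $B\subset\mathbb C^m=\mathbb R^{2m}$.

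In each scenario $s$ of a finite set $\mathcal P$, every bus $i\in\mathcal W\cup\mathcal D$ has a prescribed complex injection $\sigma_i^s$, of either sign. We call these the *fixed buses*. Spot buses may inject any complex power, and only the active part is priced. Purchases have a convex quadratic cost and sales a linear revenue. We write $c^s$ for the least net cost of a vector of net purchases, and assume it is finite. A grid has *tariff* $(a,b)$, where $a>b\ge0$, if $c^s$ is the sum over the spot buses of

$$\psi(p)=bp+(a-b)p^+,\qquad p^+=\max(p,0).$$

For an admittance matrix $Y$, the injection at bus $i$ is $S_i=V_i\overline{(YV)_i}$. The recourse function is

$$\begin{aligned}\omega^s(x)=\min_V\quad&c^s\big((\operatorname{Re}S_i)_{i\in\mathcal S}\big)\\ \text{s.t.}\quad&S_i=x_i\quad(i\in\mathcal G),\qquad S_i=\sigma_i^s\quad(i\in\mathcal W\cup\mathcal D),\\ &(V_i^{min})^2\le|V_i|^2\le(V_i^{max})^2\quad\text{for all }i,\end{aligned}\tag{1}$$

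with $0<V_i^{max}<\infty$. A bus with $V_i^{min}=V_i^{max}=\rho$ is *held at* $\rho$. We omit $s$ when there is one scenario.

The semidefinite relaxation replaces $V_i\overline{V_j}$ by the entries of a matrix $W\succeq0$. Equivalently, the $V_i$ become vectors in a complex inner product space and $W_{ij}=\langle V_i,V_j\rangle$, linear in the first argument. A *state* is a family of vectors satisfying the constraints of (1) in this sense. It is *physical* if the vectors are scalars. If the grid consists only of series lines with admittances $y_{ij}$, then

$$S_i=\sum_j\overline{y_{ij}}\,\langle V_i,V_i-V_j\rangle.\tag{2}$$

Let $\underline\omega^s(x)\le\omega^s(x)$ be the least cost of a state. This is also the value of the Lagrangian dual of (1). Indeed, the matrices $W\succeq0$ obeying the voltage limits form a compact convex set that contains a positive definite matrix. The minimax theorem and Slater's condition therefore give the relaxation the same value as its own dual. The two duals coincide, because a linear function has the same infimum over all positive semidefinite matrices as over those of rank at most one.

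A *spectrahedral shadow* is an affine image of a set $\{\lambda:M(\lambda)\succeq0\}$, where $M$ is an affine map into real symmetric matrices. A function on $B$ is *semidefinite representable* if its epigraph is a spectrahedral shadow. Such a function is convex.

Fix once and for all a complex number $y\ne0$ with $\operatorname{Re}y\ge0$, prices $a>b>0$, and $\delta\in(0,1)$. We call a grid *uniform* if the following conditions hold.

1. Every line has admittance $ty$ for some *weight* $t>0$. There are no shunts or transformers.
2. The tariff is $(a,b)$, and the scenarios differ only in their wind outputs.
3. All voltage limits lie in $[1-\delta,1+\delta]$.
4. For every $x\in B$ and every scenario, (1) has an optimal solution with $|V_i-1|\le\delta$ at all buses.

### 3 CONSTRUCTIONS

We consider three properties, each required in every scenario.

**Property 1** Problem (1) is feasible for every $x\in B$.

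**Property 2** The duality gap is zero: $\omega^s=\underline\omega^s$ on $B$.

**Property 3** The function $\omega^s$ is Lipschitz on $B$.

The first two are the standing assumptions of Phan and Ghosh (2011), whose wording of the second also presumes an optimal dual solution. We return to that point in Theorem 2. Property 3 is their bounded subgradient assumption, imposed on the box instead of on the iterates. For a convex function, it says that subgradients of uniformly bounded norm can be chosen at all points of $B$.

We first put the target function in a penalty form that spot markets can imitate. We use the fact that the affine functions nonnegative on a spectrahedral shadow form a spectrahedral shadow (Gouveia and Netzer 2011, Proposition 3.3). The bounded representation in the proof is related to the rescaling of Briët, Dadush, and Pokutta (2015).

**Lemma 1** Let $\varphi$ be Lipschitz and semidefinite representable on a compact box $B$. There are real affine functions $A_0,\dots,A_q$ of $x$ and of a real symmetric $k\times k$ matrix $X$ such that

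$$\varphi(x)=\min_{X\succeq0}\Phi(x,X)\quad(x\in B),\qquad\Phi=A_0+\sum_{l=1}^qA_l^+.\tag{3}$$

The minimizers are bounded uniformly in $x\in B$.

*Proof.* Let $\Gamma$ consist of the affine functions that lie below $\varphi$ on $B$ and have coefficients of absolute value at most $C$. For large $C$, $\varphi$ is the pointwise maximum of $\Gamma$. The set $\Gamma$ is compact. It is a spectrahedral shadow, by the cited fact applied to the epigraph.

Write $\Gamma=\{\pi_\lambda:\lambda\in\Omega\}$ and $\Omega=\{\lambda\in\mathbb R^q:M(\lambda)\succeq0\}$, where $\lambda\mapsto\pi_\lambda$ is affine and $M$ has size $k$. Choose the representation with $k+q$ minimal. Take $\lambda^\circ$ in the relative interior of $\Omega$. Every $M(\lambda)$ with $\lambda$ in the affine hull of $\Omega$ annihilates $\ker M(\lambda^\circ)$. If this kernel were nonzero, we could restrict to the affine hull and reduce $k$. Hence $M(\lambda^\circ)\succ0$.

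Suppose that $\Omega$ contains a ray with direction $e$. The derivative $D$ of $M$ along $e$ is positive semidefinite, and $\pi_\lambda$ is constant along $e$ because $\Gamma$ is bounded. If $D=0$, a variable can be dropped. Otherwise let $M'$ be the compression of $M$ to $\ker D$. If $M'(\lambda)\succ0$, then $M(\lambda+te)\succ0$ for large $t$, so $\pi_\lambda\in\Gamma$. Such $\lambda$ are dense in $\{M'\succeq0\}$, which contains $\Omega$. Since $\Gamma$ is closed, $M'$ is a smaller representation of $\Gamma$. Both cases contradict minimality. So $\Omega$ is compact, and after an affine change of variables $\Omega\subset[0,1]^q$.

Define the $A_l$ by

$$\pi_\lambda(x)+\operatorname{tr}(M(\lambda)X)=A_0(x,X)+\sum_l\lambda_lA_l(x,X).$$

The maximum of this expression over $\lambda\in[0,1]^q$ is $\Phi(x,X)$. Its infimum over $X\succeq0$ is $\pi_\lambda(x)$ for $\lambda\in\Omega$, and $-\infty$ otherwise. The minimax theorem (Sion 1958) gives $\inf_{X\succeq0}\Phi(x,X)=\varphi(x)$. The bound $\Phi(x,X)\ge\pi_{\lambda^\circ}(x)+\operatorname{tr}(M(\lambda^\circ)X)$ shows that minimizers exist and are uniformly bounded. □

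We next build a uniform grid from three components. Choose $\theta>0$ with $(1+2\theta)^4\le1+\delta$, and call $z$ *near* 1 if $|z-1|\le2\theta$. The map $(\alpha,\alpha')\mapsto e^{\mathrm i\alpha}+e^{\mathrm i\alpha'}$ is nonsingular at $(\theta,-\theta)$. Hence there is $\eta>0$ such that

$$|z-2\cos\theta|\le\eta\quad\Longrightarrow\quad z\text{ is a sum of two unit complex numbers near }1.\tag{4}$$

For a bus held at 1, we use the same symbol for the bus and its voltage.

**Copy.** Let $\kappa$ be near 1, and let buses $i$ and $j$ be held at $\rho$ and $|\kappa|\rho$. Insert a path $i,h,h',j$ with lines of weight 1. The buses $h,h'$ are fixed and held at $\rho$, with injections $0$ and $\bar y\rho^2(1-\bar\kappa)$.

The equation at $h$ is $\langle V_h,2V_h-V_i-V_{h'}\rangle=0$, which forces $V_h=V_{h'}=V_i$. The equation at $h'$ then reads $\langle V_i,V_j\rangle=\bar\kappa\rho^2$. By equality in the Cauchy–Schwarz inequality, $V_j=\kappa V_i$ in every state. Conversely, these voltages satisfy both equations. We call $j$ a *$\kappa$-copy* of $i$. The path adds zero to $S_i$ and a constant to $S_j$.

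**Offset.** Let $i$ be a spot bus held at $\rho$, and put $\bar\kappa=1\mp\theta y/|y|$. Attach a fixed leaf $h$ by a line of weight $t$. Hold it at $|\kappa|\rho$ and give it the injection $\bar yt\rho^2(|\kappa|^2-\kappa)$.

Its equation is equivalent to $V_h=\kappa V_i$, and the line adds $\pm t\theta|y|\rho^2$ to $S_i$. We can thus add any real constant to $S_i$. Voltages are bounded, so a large offset makes $i$ buy in every state, or sell in every state. Its cost is then $a\operatorname{Re}S_i$ or $b\operatorname{Re}S_i$, respectively.

**Junction.** Let $u$ be held at 1, and let some buses $j$ with weights $t_j$ be given. Add a fixed bus $h$ that is a $\beta$-copy of $u$. Add two *slack buses* $r,r'$, which are spot buses held at 1. Join $h$ to each $j$ with weight $t_j$, and to $r$ and $r'$ with weight $\tau$. By (2), the injection at $h$ can be prescribed so that its equation reads

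$$\Big\langle u,\ \sum_jt_jV_j+\tau(r+r')\Big\rangle=2\tau\cos\theta.\tag{5}$$

Take $\tau\ge(1+\delta)\sum_jt_j/\eta$. By (4), any scalars with $|u|=1$ and $|V_j|\le1+\delta$ extend to a solution of (5) in which $r/u$ and $r'/u$ are unit numbers near 1.

The next two lemmas assemble these components. In both, the injections at the existing buses are unchanged.

**Lemma 2** Let $u,u'$ be distinct buses held at 1, and let $\gamma\in\mathbb C$. One can attach a subnetwork whose spot buses cost $\operatorname{Re}(\gamma\langle u',u\rangle)$ plus a constant in every state. Any unit scalars $u,u'$ extend to a solution of its constraints.

*Proof.* Add a spot bus $j$ that is a $\kappa$-copy of $u'$. Add a junction at $u$, with $\beta=1$ and the single given bus $j$ of weight $t$. Put $E=t\operatorname{Re}(\bar y\kappa\langle u',u\rangle)$. By (2) and (5),

$$\operatorname{Re}S_j=\text{const}-E,\qquad\operatorname{Re}(S_r+S_{r'})=\text{const}+E.$$

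Use offsets to make $j$ always sell and $r,r'$ always buy, or the reverse. The cost is then $\pm(a-b)E$ plus a constant. Since $\bar y$ and $\bar ye^{\mathrm i\theta}$ span $\mathbb C$ over $\mathbb R$, at most two such subnetworks, with $\kappa=1$ and $\kappa=e^{\mathrm i\theta}$, give any $\gamma$. □

**Lemma 3** Let $u_1,\dots,u_n$ be held at 1. Let $\ell=\sum_j\ell_ju_j$ be any linear combination, and let

$$L=\frac1n\sum_j\alpha_ju_j,\qquad|\alpha_j-1|\le\theta.\tag{6}$$

One can attach a subnetwork with a spot bus $w$ such that $\operatorname{Re}S_w\ge\operatorname{Re}\langle L,\ell\rangle$ in every state, with equality in physical states. All other new buses are held, and $w$ is adjacent only to fixed buses. Any unit scalars $u_j$ near 1 extend to a solution of the new constraints with $V_w=L$.

*Proof.* Choose $T$ so large that every $\beta_j=\alpha_j-n\ell_j/(Ty)$ is near 1. Give $w$ the limits $[1-\delta,1+\delta]$. For each $j$, add a spot bus $c_j$ that is an $\alpha_j$-copy of $u_j$.

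At each $u_j$ place two junctions that share their slack buses and their value of $\tau$. The first has $\beta=\beta_j$ and the single given bus $w$, of weight $T/n$. The second has $\beta=1$ and the given buses $c_1,\dots,c_n$, each of weight $T/n^2$.

Subtracting the two equations (5) gives $\langle u_j,V_w-L\rangle=0$. Thus $V_w=L+e$, with $e$ orthogonal to every $u_j$. The neighbors of $w$ have voltages $\beta_ju_j$, whose mean is $L-\ell/(Ty)$. Therefore

$$S_w=\bar yT\,\big\langle L+e,\ e+\ell/(Ty)\big\rangle=\bar yT|e|^2+\langle L,\ell\rangle.$$

The inequality follows from $\operatorname{Re}y\ge0$. In a physical state $e=0$.

For the extension, put $V_w=L$, which is within $\delta$ of 1. The two equations at each $u_j$ then coincide, and the slack buses can solve them. □

A single spot bus can therefore penalize one product $\operatorname{Re}\langle L,\ell\rangle$. The penalties in (3) are sums of many products. The main step below splits such a sum among several buses in a way that the relaxation cannot exploit.

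**Proposition 1** Let $\Phi=A_0+\sum_{l=1}^qA_l^+$, where the $A_l$ are real affine functions of $x\in\mathbb C^m$ and of a Hermitian $k\times k$ matrix $Z$. Suppose that, for each $x\in B$,

$$\varphi(x)=\min_{v\in\mathbb C^k}\Phi(x,vv^*)$$

has a minimizer with $|v|\le R$. Then there is a uniform grid with one scenario such that, on $B$,

$$\omega(x)=\varphi(x),\qquad\underline\omega(x)\ge\inf_{Z\succeq0}\Phi(x,Z).$$

*Proof.* **Step 1: variables.** Start with spot buses $u_1,\dots,u_n$ held at 1, the *principal buses*. The bus $u_1$ is a reference, and the others are grouped in quadruples.

A quadruple $(p_1,p_2,p_3,p_4)$ with gain $K$ represents the linear combination $K(p_1+p_2-p_3-p_4)$. To *set* it to $z\in\mathbb C$ means to choose unit scalars near 1 with

$$p_1+p_2=2\cos\theta+\frac z{2K},\qquad p_3+p_4=2\cos\theta-\frac z{2K}.$$

By (4), this is possible when $|z|\le2K\eta$.

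There is one quadruple for each generator and one for each of $v_1,\dots,v_k$, all with gain $K$. Together with $u_1$, they make up the first $n_0=1+4(m+k)$ principal buses. There are $qn_0$ further quadruples, the *carriers*, with gain $K'$.

Let $U=\frac1n\sum_ju_j$. When $u_1=1$ and all quadruples are set,

$$U=\frac{1+(n-1)\cos\theta}{n}>0,\tag{7}$$

whatever values they are set to.

**Step 2: generators.** Make generator $g$ a $(\cos\theta)$-copy of $u_1$. Join it to $p_1$ and $p_2$ of its quadruple by lines of weight $2K/\cos\theta$. Then

$$S_g=C_0+2K\bar y\,\langle u_1,\ 2\cos\theta\,u_1-p_1-p_2\rangle,\qquad C_0=\bar y\cos\theta(\cos\theta-1).$$

If $u_1=1$ and the quadruple is set to $z$, this equals $C_0-\bar y\bar z$. Choose $K$ large enough to allow every $x\in B$ and every $v$ with $|v|\le R$.

In any state, let $Z\succeq0$ be the Gram matrix of $v_1,\dots,v_k$. Both $x$ and $Z$ are affine functions of the Gram matrix of $u_1,\dots,u_{n_0}$. So in every state $A_l(x,Z)$ equals a fixed real affine function $F_l$ of that Gram matrix.

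**Step 3: splitting a penalty.** Fix $l\ge1$. Absorbing the constant term by means of $|u_1|^2=1$, write

$$\frac{F_l}{a-b}=\sum_{j\le n_0}\operatorname{Re}\langle u_j,\ell_j\rangle,$$

where the $\ell_j$ are linear combinations of $u_1,\dots,u_{n_0}$. Let $\mu_1,\dots,\mu_{n_0}$ be represented by the carriers reserved for $l$. Put

$$\epsilon=\theta/n,\qquad L_j=(1-\epsilon)U+\epsilon u_j,\qquad L_j'=\frac{L_j-\mathrm iU}{1-\mathrm i}.$$

Each of $U$, $L_j$ and $L_j'$ has the form (6). Define

$$\begin{aligned}E_j&=\operatorname{Re}\langle L_j,\ \ell_j/\epsilon-\mu_j\rangle,\\ E_j'&=\operatorname{Re}\langle L_j',\ (1+\mathrm i)\mu_j\rangle=\operatorname{Re}\langle L_j-\mathrm iU,\ \mu_j\rangle,\\ E_0&=-\operatorname{Re}\Big\langle U,\ \sum_j\big((1-\epsilon)\ell_j/\epsilon+\mathrm i\mu_j\big)\Big\rangle.\end{aligned}$$

The carriers cancel in the sum of these $2n_0+1$ products, and the sum equals $F_l/(a-b)$. Hence, in every state,

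$$(a-b)\Big(E_0^++\sum_j\big(E_j^++(E_j')^+\big)\Big)\ge F_l^+.\tag{8}$$

Equality holds if $E_j=E_j'=0$ for all $j\ge1$.

Suppose that $u_1=1$ and the non-carrier quadruples have been set. By (7), the values that $U$ and $L_j$ will take do not depend on how the carriers are set. The conditions $E_j=E_j'=0$ are then two real linear equations for the scalar $\mu_j$.

Since $U>0$ and $\operatorname{Re}L_j\ge1-2\theta$, the numbers $L_j$ and $L_j-\mathrm iU$ are linearly independent over $\mathbb R$. So the equations have a solution. By compactness it is bounded, uniformly over the settings and independently of $K'$. Choose $K'$ large enough that the carriers can always be set to these solutions.

For every $l\ge1$ and each of its products $E$, attach a bus $w$ as in Lemma 3. Since $\psi$ is increasing, $w$ costs at least $bE+(a-b)E^+$, with equality in physical states.

**Step 4: removing the other costs.** Give each held spot bus built so far an offset that makes it sell in every state. All its neighbors are held, and every held voltage is a fixed multiple of a principal or slack voltage. Its cost is therefore an affine function of the Gram matrix of the principal and slack buses.

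Let $F_*$ be the sum of these costs and of all the terms $bE$ from Step 3. Apply Lemma 2 to each off-diagonal term of $F_0-F_*$, the diagonal terms being constant. This adds $F_0-F_*$ to the cost, up to a constant. Cancel that constant with one more spot bus, a 1-copy of $u_1$ with an offset. This is possible because $b>0$ makes $\psi$ onto $\mathbb R$.

**Step 5: the two bounds.** By (8), every state now costs at least

$$F_0+\sum_{l\ge1}F_l^+=\Phi(x,Z).$$

This proves the bound on $\underline\omega$. In a physical state $Z=vv^*$, so $\omega\ge\varphi$.

Conversely, given $x\in B$, put $u_1=1$. Set the generator quadruples to produce $x$, the $v$-quadruples to a minimizer, and the carriers as in Step 3. Extend these values to all the attached subnetworks. The result is a physical state with equality in (8), so its cost is $\varphi(x)$.

It remains to check the voltages in this state. A principal voltage is near 1, and a slack voltage from Lemma 3 is a product of two numbers near 1. A copy or slack bus from Lemma 2 adds at most one factor, and an offset adds at most one more. Each $V_w$ is a mean of products of two numbers near 1. Thus all voltages are within $(1+2\theta)^4-1\le\delta$ of 1. The levels at which buses are held are the moduli of these voltages, so the grid is uniform. □

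The number of buses in this grid is polynomial in $m$, $k$ and $q$. We can now answer the question of the introduction.

**Theorem 1** For real functions $\varphi^s$ on $B$, $s\in\mathcal P$, the following are equivalent.

(i) Some grid satisfying Properties 1–3 has $\omega^s=\varphi^s$ for all $s$.

(ii) Every $\varphi^s$ is Lipschitz and semidefinite representable.

(iii) Some uniform grid satisfying Properties 1–3 has $\omega^s=\varphi^s$ for all $s$.

*Proof.* Clearly (iii) implies (i). Under (i), $\varphi^s=\underline\omega^s$ is Lipschitz. Its epigraph is a projection of a set defined by $W\succeq0$, linear constraints and one convex quadratic inequality. This gives (ii), and is essentially the argument of Phan and Ghosh (2011, Theorem 1).

Assume (ii), first with one scenario, and take $\Phi$ from Lemma 1. Introduce $k^2$ complex variables $v_{ij}$. For a Hermitian matrix $Z$ indexed by them, put

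$$X(Z)_{ii'}=\sum_j\operatorname{Re}Z_{(i,j),(i',j)}.\tag{9}$$

If $Z\succeq0$, then $X(Z)\succeq0$. Conversely, every real $X\succeq0$ equals $X(vv^*)$, where $(v_{ij})=X^{1/2}$ and $|v|^2=\operatorname{tr}X$.

So $\Phi(x,X(Z))$ has minimum $\varphi(x)$ both over all $Z\succeq0$ and over $Z=vv^*$, with uniformly bounded minimizers $v$. Proposition 1 gives a uniform grid with $\varphi\le\underline\omega\le\omega=\varphi$. It satisfies Properties 1–3.

For several scenarios, add one generator for each $s$, with active output $\xi_s\in[0,1]$ and zero reactive output. Realize the Lipschitz semidefinite representable function

$$\max_s\big(\varphi^s(x)-C(1-\xi_s)\big),\qquad C\ge\max_{s,s',x}\big(\varphi^s(x)-\varphi^{s'}(x)\big).$$

It equals $\varphi^s(x)$ when $\xi$ is the $s$-th unit vector. Now regard the added generators as wind buses that have these outputs in scenario $s$. □

In these grids $\omega^s$ has bounded subgradients, which is what outer approximation uses. We do not claim that the full Lagrangian dual attains its supremum, since the copies remove strict feasibility from the relaxation. The next construction avoids copies. It reads the Gram matrix through the classical maximum power transfer formula.

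**Theorem 2** Let $\varphi(P)$ be a Lipschitz semidefinite representable function of the active dispatch. For every sufficiently large $\Lambda$, there are a constant $C$ and a grid with tariff $(2\Lambda,0)$ such that

$$\omega(P+\mathrm iQ)=\varphi(P)-\Lambda\sum_gP_g+C\quad\text{on }B.\tag{10}$$

The grid consists of series lines of nonnegative resistance, some of them capacitive, and satisfies Properties 1–3. For every $x\in B$ the Lagrangian dual has an optimal solution, whose generator multipliers lie in $[0,2\Lambda]$ for active power and vanish for reactive power.

*Proof.* Take $\Phi(P,X)$ from Lemma 1. Let $\Lambda>0$ be a Lipschitz constant for $\Phi$ with respect to $P\in\mathbb R^m$ in the $\ell_1$ norm.

Use principal buses $u_1,\dots,u_n$ as in Step 1 above, with quadruples for variables $v_g$ ($g\in\mathcal G$) and $v_{ij}$, and no carriers. Their Gram matrix $W$ lies in the compact set

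$$\mathcal E=\{W\succeq0:W_{jj}=1\text{ for all }j\}.$$

Put $P_g'=\operatorname{Re}\langle u_1,v_g\rangle$ and define $X\succeq0$ by (9). Consider the following affine functions of $(W,P)$, whose indices $z$ we call *zones*:

$$F_g=P_g'-P_g,\qquad F_0=\frac{A_0(P',X)-\Lambda\sum_gP_g'+C}{2\Lambda},\qquad F_l=\frac{A_l(P',X)}{2\Lambda}.$$

Choose $C$ so that $F_0\ge0$ on $\mathcal E$, and let $\nu(P)$ be the right side of (10). On $\mathcal E$,

$$2\Lambda\sum_zF_z^+=\Lambda\|P'-P\|_1+\Phi(P',X)-\Lambda\sum_gP_g+C\ \ge\ \nu(P).\tag{11}$$

For a large gain, equality holds at scalars $u_j$ near 1: set the quadruples so that $P'=P$ and $X$ is a minimizer in (3).

**Sensors.** A *sensor* is a spot bus $d$ joined to two principal buses $u_j,u_{j'}$ by admittances $te^{\mathrm i\sigma}$ and $te^{-\mathrm i\sigma}$, where $t>0$ and $\sigma\in\{0,\pm\pi/3\}$. Put

$$G_d=2t\cos\sigma,\qquad J_d=t(e^{\mathrm i\sigma}u_j+e^{-\mathrm i\sigma}u_{j'}).$$

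The active power leaving $d$ through these two lines is

$$G_d\Big|V_d-\frac{J_d}{2G_d}\Big|^2-H_d,\qquad H_d=\frac{|J_d|^2}{4G_d}.\tag{12}$$

On $\mathcal E$ we have $H_d=t\,(1+\operatorname{Re}(e^{2\mathrm i\sigma}W_{jj'}))/(4\cos\sigma)$. The three numbers $e^{2\mathrm i\sigma}$ positively span $\mathbb C$. We can therefore give each zone its own sensors and a constant $C_z$ so that, on $\mathcal E$,

$$F_z=C_z-P_z-\sum_{d\in z}H_d.\tag{13}$$

Here $P_z=P_g$ for the zone $z=g$, and $P_z=0$ for the other zones. We use (13) to define $F_z$ outside $\mathcal E$.

**Zones.** All remaining lines are lossless, with admittance $-\mathrm iT$. Such a line carries the active power $T\operatorname{Im}(V_i\overline{V_j})$ from $i$ to $j$.

Give each zone a spot bus $o$, its *collector*. Join each sensor of the zone to $o$ through its own intermediate spot bus. Attach to $o$ a fixed leaf with injection $-C_z$ and, if $z=g$, the generator $g$ as another leaf. Attach to each principal bus a wind leaf with a large active injection. All non-principal buses have voltage limits $[0,2]$.

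Summing active injections over a zone cancels its lossless lines. By (12) and (13), for arbitrary voltages,

$$\sum_{i\in z}\operatorname{Re}S_i-P_z+C_z=F_z+\sum_{d\in z}G_d\Big|V_d-\frac{J_d}{2G_d}\Big|^2.\tag{14}$$

**A primal solution.** Choose scalars $u_j$ near 1 that give equality in (11). Put $V_d=J_d/(2G_d)$, which is within $2\theta$ of $1/2$, and put $V_o=-\mathrm i$. Give the bus between $d$ and $o$ the voltage

$$\frac{H_d}{T\operatorname{Re}V_d}\,(V_d+V_o).$$

That bus has zero active injection and draws exactly $H_d$ from $d$. So $d$ also has zero active injection.

A leaf attached to a bus with unit voltage $V'$ has injection $\mathrm iTV(\overline V-\overline{V'})$, where $V$ is its own voltage. This map is nonsingular at $V=V'$. Hence, for large $T$, all leaf equations can be solved within the voltage limits, uniformly over $B$.

Choose the wind injections, before $T$, so large that every principal bus sells in these solutions and so costs nothing. By (14), the collector of zone $z$ injects the active power $F_z$. The total cost is $2\Lambda\sum_zF_z^+=\nu(P)$.

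**A dual solution.** By (11) and the minimax theorem, there are $\lambda_z\in[0,2\Lambda]$ with $\min_{W\in\mathcal E}\sum_z\lambda_zF_z=\nu(P)$. The identity matrix lies in $\mathcal E$, so Slater's condition gives real numbers $\chi_j$ such that

$$\sum_z\lambda_zF_z+\sum_j\chi_j(W_{jj}-1)\ge\nu(P)\quad\text{for all }W\succeq0.\tag{15}$$

Put the multiplier $\lambda_z$ on the active balance at every bus of zone $z$. Put $\chi_j$ on the constraint $|u_j|^2=1$, and zero on all other balance equations and voltage limits.

By (14), the Lagrangian is the sum of three parts. The first is the left side of (15). The second is $\sum_z\lambda_z\sum_{d\in z}G_d|V_d-J_d/(2G_d)|^2\ge0$. The third has a term $2\Lambda p^+-\lambda p\ge0$ for each spot bus, where $p$ is its net purchase and $\lambda\in[0,2\Lambda]$ is its multiplier.

The Lagrangian is therefore at least $\nu(P)$ everywhere. By weak duality, the primal solution and these multipliers are both optimal. This proves (10), the three properties, and dual attainment. □

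The affine term in (10) does not restrict the two-stage objective, because it can be offset in the first-stage cost.

### 4 EXAMPLES

Every finite polyhedral convex function on $B$ satisfies condition (ii) of Theorem 1. So the recourse functions of any two-stage linear program with finitely many scenarios, if finite on $B$, are exactly those of a uniform AC grid with zero gap. This holds even when every line has positive resistance, and hence losses that are nonlinear in the flows.

At the other extreme, zero gap does not make a simple conic model available. We use the theorem that the cone of positive semidefinite $k\times k$ matrices is not a projection of any set defined by finitely many linear matrix inequalities of size less than $k$. This is due to Fawzi (2019) for $k=3$, and to Averkov (2019, Corollary 6) in general.

**Corollary 1** For each $k\ge3$ there is a uniform grid with $\lceil k(k+1)/4\rceil$ generators that satisfies Properties 1–3 and whose recourse function has no representation by finitely many linear matrix inequalities of size less than $k$. In particular, some such grid with three generators has a recourse function with no second-order cone representation.

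*Proof.* Let $B=[-1,1]^{2m}$, and read $k(k+1)/2$ of its coordinates as a symmetric matrix $X$. By Theorem 1, the largest eigenvalue of $X$ is the recourse function of a uniform grid.

A representation of its epigraph would give one, with the same block sizes, of the bounded set $\{X\preceq0:|X_{ij}|\le1\}$. Homogenize this representation with a variable $t\ge0$. The points with $t=0$ are recession directions, and they project to zero because the set is bounded. The result therefore represents the whole negative semidefinite cone, contradicting the cited theorem.

Finally, second-order cones are representable by $2\times2$ blocks. □

The obstruction applies to every second-order cone model that is jointly affine in the dispatch and its auxiliary variables, however many variables it has. By Theorem 2, it also occurs with dual attainment, for non-uniform grids with $k(k+1)/2$ generators.

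Our last example shows that Property 2 implies strictly more than convexity. Scheiderer (2018) proved that every semialgebraic set of dimension at least two has a polynomial image whose closed convex hull is not a spectrahedral shadow.

**Corollary 2** There is a uniform grid satisfying Properties 1 and 3 whose recourse function is convex but not semidefinite representable. In particular, it violates Property 2.

*Proof.* Apply Scheiderer's theorem to $[0,1]^2$, to obtain a compact convex set $\mathcal K\subset\mathbb R^{2m}$ that is not a spectrahedral shadow. By Carathéodory's theorem, $\mathcal K$ is the image of a cube $[0,1]^N$ under a polynomial map.

Take $B\supset\mathcal K$, and let $\varphi(x)$ be the $\ell_1$ distance from $x$ to $\mathcal K$. This function is convex and Lipschitz. It is not semidefinite representable, because its zero set is $\mathcal K$.

Evaluate the polynomial map by a sequence $z_1,\dots,z_k$. The first $N$ entries are the inputs. Each later entry is an affine function of earlier ones or a product of two of them. The last $2m$ entries form the output $z_{out}$. Choose $R\ge1+|z|^2$ for all evaluations with inputs in the cube.

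For a Hermitian matrix $Z$ indexed by $0,\dots,k$, put $z_j=\operatorname{Re}Z_{j0}$. Let $\Delta(Z)$ be the sum of:

- $|Z_{00}-1|$, $(\operatorname{tr}Z-R)^+$ and all the $|\operatorname{Im}Z_{j0}|$;
- the distances of the inputs from $[0,1]$;
- the absolute residuals of the evaluation rules, with each product $z_iz_j$ replaced by $\operatorname{Re}Z_{ij}$.

For $M\ge1$, the function $\Phi=\|x-z_{out}\|_1+M\Delta$ has the form required in Proposition 1. An exact evaluation gives $v=(1,z)$ with $\Delta(vv^*)=0$. So the value $\varphi(x)$ is achieved with $|v|^2\le R$.

Conversely, suppose that $Z=vv^*$ and $\Phi(x,Z)\le\max_B\varphi$. Then $\operatorname{tr}Z\le R+\max_B\varphi$, so the entries of $Z$ are bounded independently of $M$. The identity $Z_{00}Z_{ij}=Z_{i0}Z_{0j}$ gives $|\operatorname{Re}Z_{ij}-z_iz_j|\le C_1\Delta$.

Every evaluation rule thus holds up to a constant multiple of $\Delta$. By induction along the sequence, $z_{out}$ is within $\ell_1$ distance $C_2\Delta$ of $\mathcal K$, where $C_2$ does not depend on $M$. For $M\ge\max(1,C_2)$, we conclude that $\Phi(x,vv^*)\ge\varphi(x)$ for all $v$. Proposition 1 gives a uniform grid with $\omega=\varphi$. □

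### 5 CONCLUSIONS

Under complete recourse and bounded subgradients, a zero duality gap tells us that the recourse function is Lipschitz and semidefinite representable, and nothing more. Identical impedance angles, common positive prices and nearly flat optimal voltages add no restriction. Any further structure in the recourse function must come from further assumptions, for instance on the topology or the voltage limits.

The results have three limits. They concern the second stage only: if spot trades are forbidden in the first stage, our grids need not have a feasible first-stage dispatch. Most buses in the uniform grids are held, and we have not treated grids in which all buses share one voltage band. Finally, dual attainment is proved only for functions of active dispatch, up to an affine term and on non-uniform grids. Whether it can be achieved for every Lipschitz semidefinite representable function of both active and reactive dispatch remains open.
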